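\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\bE}{\mathbf E}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf A Second Moment Analysis of Distributed Regression with Bias Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed regression, estimators trained on separate blocks of data are averaged, and the number of blocks one can afford is limited by their bias. Guo, Shi and Wu proved that the bias corrected regularization kernel network attains the minimax rate in this setting for all regularity indices $\frac12\le r\le 2$. We give a short and self-contained proof of their theorem that uses only second moments. The main observation is that the mean square of the error of the empirical resolvent is dominated by its mean, so that one deterministic positive operator controls both bias and variance. No concentration inequality and no fractional power of a random operator is needed. The proof allows more blocks than the original theorem and requires only that the noise have bounded conditional variance. A separate short argument recovers the confidence bounds on a single data set.
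\end{abstract}

\section{Introduction}

A data set too large for one machine can be cut into $m$ blocks, a regression function learned on each block, and the results averaged. For regularization kernel network (RKN), also called kernel ridge regression, this procedure retains the optimal learning rate as long as $m$ does not grow too fast \cite{ZDW,LGZ}. Averaging divides the variance by $m$ and does nothing to the bias. This led Wu \cite{Wu} to introduce a bias corrected version of RKN, abbreviated BCRKN. Guo, Shi and Wu \cite{GSW} proved that distributed BCRKN is minimax optimal for regularity indices up to $r=2$, whereas RKN saturates at $r=1$.

Their proof first compares the empirical and population integral operators with high probability, then bounds the error on a single block, and finally integrates the tails. The distributed theorem, however, depends on a local estimator only through its mean and its variance. The aim of this paper is to estimate these two quantities directly.

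Let $P=\lambda(\lambda I+L_K)^{-1}$ be the normalized resolvent of the integral operator and $P_D$ its empirical version. The bias of BCRKN at the target $f^*$ is $-\bE[P_D^2]f^*$. The square is the source of the difficulty, and we remove it by the operator inequality
\begin{equation}\label{eq:idea}
\bE\big[(P_D-P)^2\big]\preceq \bE[P_D-P]=:V .
\end{equation}
It then suffices to bound $V$ from above. One bound comes from the variance of a sample mean. A second follows by applying the first to half of the sample. Both are inequalities between $V$ and functions of $L_K$, so the regularity of $f^*$ enters only at the end, through scalar estimates.

Section~\ref{sec:results} states the results and Section~\ref{sec:discuss} compares the argument with earlier ones. Sections~\ref{sec:pre} and~\ref{sec:distributed} contain the whole proof of the distributed theorem. Section~\ref{sec:single} treats a single data set.

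\section{Main results}\label{sec:results}

Let $K$ be a Mercer kernel on a compact metric space $\cX$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and fix $\kappa\ge1$ with $K(x,x)\le\kappa^2$ for all $x$. The sample $D=\{(x_i,y_i)\}_{i=1}^{|D|}$ consists of independent copies of a pair $(x,y)$ with
\begin{equation}\label{eq:model}
y=f^*(x)+\epsilon,\qquad \bE[\epsilon\,|\,x]=0,\qquad \bE[\epsilon^2\,|\,x]\le\sigma^2 .
\end{equation}
The condition $|y|\le M$ used in \cite{GSW} gives \eqref{eq:model} with $\sigma=M$. We denote by $\rho_\cX$ the law of $x$ and by $\|\cdot\|_\rho$ the norm of $L^2_{\rho_\cX}$.

With $K_x\otimes K_x$ standing for the operator $f\mapsto f(x)K_x$ on $\HK$, set
\[
L_K=\bE[K_x\otimes K_x],\qquad
L_{K,D}=\frac1{|D|}\sum_{i=1}^{|D|}K_{x_i}\otimes K_{x_i},\qquad
g_D=\frac1{|D|}\sum_{i=1}^{|D|}y_iK_{x_i}.
\]
Then $\Tr L_K\le\kappa^2$, and $\|f\|_\rho=\|L_K^{1/2}f\|_K$ for $f\in\HK$. Throughout, $0<\lambda\le1$. The RKN and BCRKN estimators are
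\begin{equation}\label{eq:bcrkn}
f_{D,\lambda}=(\lambda I+L_{K,D})^{-1}g_D,\qquad
f^\sharp_{D,\lambda}=f_{D,\lambda}+\lambda(\lambda I+L_{K,D})^{-1}f_{D,\lambda}.
\end{equation}

Let $L$ be the integral operator with kernel $K$ on $L^2_{\rho_\cX}$. The regularity condition is
\begin{equation}\label{eq:source}
f^*=L^ru^*\quad\text{with } r>0 \text{ and } u^*\in L^2_{\rho_\cX}.
\end{equation}
The function $L^{1/2}u^*$ has a representative $v^*\in\HK$ with $\|v^*\|_K\le\|u^*\|_\rho$. For $r\ge\frac12$ we identify $f^*$ with $L_K^{r-1/2}v^*\in\HK$. Learning rates are stated under the capacity condition
\begin{equation}\label{eq:capacity}
\N(\lambda):=\Tr\big((\lambda I+L_K)^{-1}L_K\big)\le C_0\lambda^{-\beta}\quad\text{for all }\lambda,
\end{equation}
where $0<\beta\le1$. For comparison with \cite{GSW} we also use the quantity
\[
\B_{n,\lambda}=\frac{2\kappa}{\sqrt n}\Big\{\frac{\kappa}{\sqrt{n\lambda}}+\sqrt{\N(\lambda)}\Big\}.
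\]

\subsection{Error bounds for distributed BCRKN}

Partition $D$, independently of its values, into nonempty blocks $D_1,\dots,D_m$ and let
\[
\overline f^\sharp_{D,\lambda}=\sum_{j=1}^m\frac{|D_j|}{|D|}f^\sharp_{D_j,\lambda}.
\]
Our first result holds for any number of blocks of any sizes.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:source} with $\frac12\le r\le2$, and put $s=\min\{2r-2,1\}$. Then
\begin{equation}\label{eq:main}
\bE\big\|\overline f^\sharp_{D,\lambda}-f^*\big\|_\rho^2
\le C\bigg\{\lambda^{2r}+\sum_{j=1}^m\frac{|D_j|}{|D|}
\Big(1+\frac{\kappa^2}{\lambda|D_j|}\Big)
\Big(\frac{\N(\lambda)}{|D|}+\frac{\lambda^{s}\N(\lambda)}{|D_j|^2}\Big)\bigg\},
\end{equation}
where $C=4\sigma^2+324\kappa^8\|u^*\|_\rho^2$.
\end{theorem}

This contains the two distributed theorems of Guo, Shi and Wu, which are Theorems~2.5 and~2.6 in the arXiv version of \cite{GSW}. We use that numbering throughout.

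\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main} the following hold.
\begin{enumerate}
\item[(i)] For arbitrary block sizes,
\begin{equation}\label{eq:gsw}
\bE\big\|\overline f^\sharp_{D,\lambda}-f^*\big\|_\rho^2
\le C\sum_{j=1}^m\frac{|D_j|}{|D|}\Big(\frac{\B_{|D_j|,\lambda}}{\sqrt\lambda}+1\Big)^4
\Big(\frac{|D_j|}{|D|}\B_{|D_j|,\lambda}^2+\frac{\lambda^2\N(\lambda)}{|D_j|}+\lambda^{2r}\Big).
\end{equation}
The term $\lambda^2\N(\lambda)/|D_j|$ can be omitted when $r\le\frac32$.
\item[(ii)] Suppose that \eqref{eq:capacity} holds, the blocks have equal size, $\lambda=|D|^{-\frac1{2r+\beta}}$, and
\begin{equation}\label{eq:m}
m\le|D|^{\theta},\qquad \theta=\frac{\min\{2r-1,\;r+\frac12\}+\frac\beta2}{2r+\beta}.
\end{equation}
Then $\bE\|\overline f^\sharp_{D,\lambda}-f^*\|_\rho^2=\mathcal O\big(|D|^{-\frac{2r}{2r+\beta}}\big)$.
\end{enumerate}
\end{corollary}

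The rate in (ii) is minimax optimal \cite{CDV,BM}. Theorem~2.6 of \cite{GSW} obtains it with the exponent $\min\{2r-1,2\}/(2r+\beta)$ in place of $\theta$. That exponent is strictly smaller for every $r$ and $\beta$, and at $r=\frac12$ it permits only one block.

Part (i) is Theorem~2.5 of \cite{GSW} with the power $6$ lowered to $4$ and a misprint corrected. The statement there displays $\lambda^2\N(\lambda)/|D|$, while its proof and its application both have $\lambda^2\N(\lambda)/|D_j|$. For $r\le\frac32$, part (i) implies either version. For $r>\frac32$, Appendix~\ref{app} shows that the correction is necessary.

\subsection{Confidence bound on a single data set}

The next result is Theorem~2.1 of \cite{GSW} with one logarithmic factor fewer. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:single}
Assume $|y|\le M$ almost surely and \eqref{eq:source} with $0<r\le2$. For $0<\delta<1$, with probability at least $1-\delta$,
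\[
\|f^\sharp_{D,\lambda}-f^*\|_\rho\le\big(2M+4\kappa^3\|u^*\|_\rho\big)
\Big(\frac{\B_{|D|,\lambda}}{\sqrt\lambda}+1\Big)^3\big(\B_{|D|,\lambda}+\lambda^r\big)\Big(\log\frac4\delta\Big)^3 .
\]
\end{theorem}

If the right side is written as $c\log^3(4/\delta)$, integration of the tail bounds the mean squared error by $4\Gamma(7)c^2$. Under \eqref{eq:capacity}, the choice $\lambda=|D|^{-1/(\max\{2r,1\}+\beta)}$ gives $\B_{|D|,\lambda}=\mathcal O(\lambda^{\max\{r,1/2\}})$ and hence $c=\mathcal O(\lambda^r)$. These are the rates of \cite[Corollary~2.2]{GSW}.

\section{Relations to earlier work}\label{sec:discuss}

The proof of the distributed theorem in \cite{GSW} has five ingredients: Bernstein inequalities for vectors and operators, a tail bound from \cite{GLZ} for $\|(\lambda I+L_K)(\lambda I+L_{K,D})^{-1}\|$, the Cordes inequality for fractional powers, separate operator decompositions for $r\le\frac32$ and $r>\frac32$, and a conversion of tails into moments. None of them occurs in the proof of Theorem~\ref{thm:main}.

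BCRKN is Tikhonov regularization iterated twice, so it is also covered by the theory of distributed spectral algorithms of Guo, Lin and Zhou \cite{GLZ}, M\"ucke and Blanchard \cite{MB}, and Lin and Cevher \cite{LC}. These works treat general filter functions, which we do not, and they all rest on concentration of the empirical operator. So does the recent analysis of distributed gradient descent in \cite{MMG}. For $r\le1$, Lin and Cevher admit any exponent of $m$ below $(2r+\beta-1)/(2r+\beta)$, which is more than \eqref{eq:m} gives. Remark~\ref{rem:small} reaches this endpoint by leaving out one of our lemmas.

Two earlier analyses are closer in spirit, because they work in expectation through leave one out arguments. Sun and Wu \cite{SW} treat distributed BCRKN and obtain the capacity independent rate $|D|^{-2r/(2r+1)}$, which is slower than the rate above when $\beta<1$. Mourtada and Rosasco \cite{MR} treat RKN on a single data set using exchangeability, the Sherman--Morrison formula and operator convexity. They obtain the right dependence on $\N(\lambda)$, but their bias bound does not improve beyond $r=\frac12$. Thus neither result gives Corollary~\ref{cor:main}. Our estimate of the noise term is that of \cite{MR}, and \eqref{eq:mean} below is an operator form of the trace bound in their Lemma~2, with a different proof.

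Several other devices are borrowed. The resolvent identity in the proof of Lemma~\ref{lem:V} is the second order decomposition of Lin, Guo and Zhou \cite{LGZ}, who estimate the norms of its factors. We instead take its expectation and use the positivity of what remains. The bias--variance split of an average is used in \cite{ZDW,GLZ,GSW}, and halving a sample to gain independence is a standard decoupling device \cite{dlPG}. Section~\ref{sec:single} applies the comparison with a data free limit, as in Smale and Zhou \cite{SZ}, to each of the two Tikhonov steps. What we believe to be new is the reduction to $V$ through \eqref{eq:idea}, together with the use of two different bounds on $V$ in the two factors of \eqref{eq:W}.

\section{Preliminary lemmas}\label{sec:pre}

For self-adjoint operators on $\HK$, we write $S\preceq T$ if $T-S$ is positive. This order is preserved by expectation, by $S\mapsto U^*SU$ and by $S\mapsto\Tr(L_KS)$. It is reversed by inversion of positive invertible operators. For a sample $D$ of size $n$ put
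\begin{gather*}
A=\lambda I+L_K,\qquad A_D=\lambda I+L_{K,D},\qquad \Delta=A-A_D,\qquad a=\frac{\kappa^2}{n\lambda},\\
P=\lambda A^{-1},\qquad P_D=\lambda A_D^{-1},\qquad R=P_D-P,\qquad V=\bE[R].
\end{gather*}
Both $P$ and $P_D$ lie between $0$ and $I$, and $P$ commutes with $L_K$.

The operator $\Delta$ is the sum of the independent centered terms $U_i=\frac1n(L_K-K_{x_i}\otimes K_{x_i})$. Hence, for a deterministic operator $T\succeq0$,
\[
\bE[\Delta T\Delta]=\sum_{i=1}^n\bE[U_iTU_i]
=\frac1n\Big(\bE\big[\langle TK_x,K_x\rangle_K\,K_x\otimes K_x\big]-L_KTL_K\Big).
\]
Drop the last term. For $T=I$ use $\|K_x\|_K^2\le\kappa^2$. For $T=P$ use $K_x\otimes K_x\preceq\kappa^2I$ and $\bE\langle PK_x,K_x\rangle_K=\lambda\N(\lambda)$. This gives
\begin{equation}\label{eq:moments}
\bE[\Delta^2]\preceq\frac{\kappa^2}{n}L_K,\qquad
\bE[\Delta P\Delta]\preceq\frac{\kappa^2\lambda\N(\lambda)}{n}I .
\end{equation}

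\begin{lemma}\label{lem:V}
We have $0\preceq\bE[R^2]\preceq V\preceq\dfrac{\kappa^2}{n}L_KA^{-2}$. In particular,
\begin{equation}\label{eq:mean}
\bE[P_D]\preceq(1+a)P .
\end{equation}
\end{lemma}

\begin{proof}
The resolvent identity reads $R=A^{-1}\Delta P_D=P_D\Delta A^{-1}$. Substituting $P_D=P+P_D\Delta A^{-1}$ in the first expression gives $R=A^{-1}\Delta P+A^{-1}\Delta P_D\Delta A^{-1}$, and the first summand has mean zero. Multiplying the two expressions gives $R^2$. Thus
\begin{equation}\label{eq:V}
V=A^{-1}\bE[\Delta P_D\Delta]A^{-1},\qquad
\bE[R^2]=A^{-1}\bE[\Delta P_D^2\Delta]A^{-1}.
\end{equation}
The first claim follows from $0\preceq P_D^2\preceq P_D\preceq I$ and \eqref{eq:moments}. It implies $V\preceq\frac{\kappa^2}nA^{-1}=aP$, which is \eqref{eq:mean}.
\end{proof}

If $P_D$ were independent of $\Delta$, we could insert \eqref{eq:mean} into \eqref{eq:V}. Halving the sample provides this independence at the cost of a constant.

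\begin{lemma}\label{lem:half}
We have $V\preceq18(1+a)\dfrac{\kappa^2\lambda\N(\lambda)}{n}A^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:V} and \eqref{eq:moments} it is enough to prove
\begin{equation}\label{eq:decouple}
\bE[\Delta P_D\Delta]\preceq6(1+3a)\,\bE[\Delta P\Delta].
\end{equation}
For $n=1$ this holds because $P_D\preceq I\preceq(1+a)P$. For $n\ge2$, split $D$ into parts $F$ and $G$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, both at least $n/3$. Then $A_D\succeq\frac13A_F$, so $P_D\preceq3P_F$, and likewise $P_D\preceq3P_G$. Let $\Delta'$ and $\Delta''$ be the sums of the $U_i$ over $F$ and over $G$. Since $\Delta=\Delta'+\Delta''$,
\[
\Delta P_D\Delta\preceq2\Delta'P_D\Delta'+2\Delta''P_D\Delta''
\preceq6\Delta'P_G\Delta'+6\Delta''P_F\Delta''.
\]
In each term on the right, the middle factor is independent of the outer ones. By \eqref{eq:mean} applied to $G$ or $F$, its mean is at most $(1+3a)P$. Finally $\bE[\Delta'P\Delta']+\bE[\Delta''P\Delta'']=\bE[\Delta P\Delta]$, because $\Delta'$ and $\Delta''$ are independent and centered. This proves \eqref{eq:decouple}.
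\end{proof}

\section{Error analysis in the distributed setting}\label{sec:distributed}

We first bound the variance and the bias of one local estimator. The regularity index plays no role here.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:model} with $f^*\in\HK$. For a sample $D$ of size $n$,
\begin{align}
\bE\big\|f^\sharp_{D,\lambda}-\bE f^\sharp_{D,\lambda}\big\|_\rho^2
&\le4\big((1+a)\sigma^2+\kappa^2\|f^*\|_K^2\big)\frac{\N(\lambda)}{n},\label{eq:variance}\\
\big\|\bE f^\sharp_{D,\lambda}-f^*\big\|_\rho^2
&\le2\|P^2f^*\|_\rho^2+324\kappa^4(1+a)\frac{\lambda\N(\lambda)}{n^2}\|A^{-1}f^*\|_K^2.\label{eq:bias}
\end{align}
\end{proposition}

\begin{proof}
Let $Q=(I+P_D)A_D^{-1}$, so that $f^\sharp_{D,\lambda}=Qg_D$ and $QL_{K,D}=I-P_D^2$. Then
\[
f^\sharp_{D,\lambda}=f^*-P_D^2f^*+\eta,\qquad \eta=\frac1n\sum_{i=1}^n\epsilon_iQK_{x_i}.
\]

\emph{Variance.} Given the inputs, the $\epsilon_i$ are independent and centered. Since $Q$ is a function of $L_{K,D}$, we have $QL_{K,D}Q\preceq4A_D^{-1}$. Hence, by \eqref{eq:mean},
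\[
\bE\|\eta\|_\rho^2\le\frac{\sigma^2}{n}\bE\Tr(L_KQL_{K,D}Q)
\le\frac{4\sigma^2}{n\lambda}\Tr\big(L_K\bE[P_D]\big)\le4(1+a)\sigma^2\frac{\N(\lambda)}n .
\]
The identity $P_D^2-P^2=RP_D+PR$ gives $\|(P_D^2-P^2)f^*\|_\rho\le2\|L_K^{1/2}R\|\,\|f^*\|_K$. By Lemma~\ref{lem:V},
\[
\bE\|L_K^{1/2}R\|^2\le\Tr\big(L_K\bE[R^2]\big)\le\frac{\kappa^2}n\Tr(L_K^2A^{-2})\le\kappa^2\frac{\N(\lambda)}n .
\]
The variance of $f^\sharp_{D,\lambda}$ is at most its mean squared distance from the fixed function $f^*-P^2f^*$. As $\eta$ is conditionally centered, this equals $\bE\|\eta\|_\rho^2+\bE\|(P_D^2-P^2)f^*\|_\rho^2$, and \eqref{eq:variance} follows.

\emph{Bias.} Expanding $P_D^2=(P+R)^2$ yields
\begin{equation}\label{eq:expand}
f^*-\bE f^\sharp_{D,\lambda}=P^2f^*+PVf^*+VPf^*+\bE[R^2]f^* .
\end{equation}
Let $W$ be either $V$ or $\bE[R^2]$, so that $0\preceq W\preceq V$. For $h\in\HK$, write $L_K^{1/2}Wh=(L_K^{1/2}W^{1/2})(W^{1/2}h)$ to get
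\begin{equation}\label{eq:W}
\|Wh\|_\rho^2\le\big\|L_K^{1/2}VL_K^{1/2}\big\|\,\langle Vh,h\rangle_K
\le\frac{\kappa^2}n\cdot18(1+a)\frac{\kappa^2\lambda\N(\lambda)}n\|A^{-1}h\|_K^2 .
\end{equation}
Here Lemma~\ref{lem:V} bounds the first factor and Lemma~\ref{lem:half} the second. The operator $P$ commutes with $A$ and is a contraction for both $\|\cdot\|_K$ and $\|\cdot\|_\rho$. So each of the last three terms of \eqref{eq:expand} has squared norm at most the right side of \eqref{eq:W} with $h=f^*$. Now \eqref{eq:bias} follows from $(p+3q)^2\le2p^2+18q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $w_j=|D_j|/|D|$. By independence of the blocks and convexity of the squared norm,
\[
\bE\big\|\overline f^\sharp_{D,\lambda}-f^*\big\|_\rho^2
\le\sum_{j=1}^mw_j^2\,\bE\big\|f^\sharp_{D_j,\lambda}-\bE f^\sharp_{D_j,\lambda}\big\|_\rho^2
+\sum_{j=1}^mw_j\big\|\bE f^\sharp_{D_j,\lambda}-f^*\big\|_\rho^2 .
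\]
Apply Proposition~\ref{prop:local} to each block and note that $w_j^2/|D_j|=w_j/|D|$. For $0\le t\le\kappa^2$ we have
\[
\frac{\lambda^2t^r}{(\lambda+t)^2}\le\lambda^r,\qquad
t^{r-\frac12}\le\kappa^3,\qquad
\frac{\lambda t^{2r-1}}{(\lambda+t)^2}\le\max\{\lambda^{2r-2},\kappa^2\lambda\}\le\kappa^2\lambda^s .
\]
Since $f^*=L_K^{r-1/2}v^*$, the spectral theorem turns these into
\[
\|P^2f^*\|_\rho\le\lambda^r\|u^*\|_\rho,\qquad
\|f^*\|_K\le\kappa^3\|u^*\|_\rho,\qquad
\lambda\|A^{-1}f^*\|_K^2\le\kappa^2\lambda^s\|u^*\|_\rho^2 .
\]
Substitution gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Fix $j$ and let $n=|D_j|$ and $b=\B_{n,\lambda}/\sqrt\lambda$. The definition of $\B_{n,\lambda}$ gives $\frac1{n\lambda}\le\frac{\kappa^2}{n\lambda}\le b$ and $\frac{\N(\lambda)}n\le\B_{n,\lambda}^2=\lambda b^2$. Therefore
\[
\frac{\N(\lambda)}{|D|}\le\frac n{|D|}\B_{n,\lambda}^2,\qquad
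\frac{\lambda^{2r-2}\N(\lambda)}{n^2}\le b^3\lambda^{2r},\qquad
\frac{\lambda\N(\lambda)}{n^2}\le b\,\frac{\lambda^2\N(\lambda)}n .
\]
Insert these in \eqref{eq:main}, using the second for $r\le\frac32$ and the third otherwise. Since $1+(1+b)b^3\le(1+b)^4$, we obtain \eqref{eq:gsw}.

(ii) Here $|D|=\lambda^{-2r-\beta}$, and \eqref{eq:m} says that $m\le\lambda^{-r-(s+\beta)/2}$. The block size $n=|D|/m$ thus satisfies $n^2\ge\lambda^{s-2r-\beta}\ge\lambda^{-2}$. So $n\lambda\ge1$, and both $\N(\lambda)/|D|$ and $\lambda^s\N(\lambda)/n^2$ are at most $C_0\lambda^{2r}$. The right side of \eqref{eq:main} is then at most $C\big(1+2C_0(1+\kappa^2)\big)\lambda^{2r}$.
\end{proof}

\begin{remark}\label{rem:small}
For $\frac12\le r\le1$ the optimal rate does not need Lemma~\ref{lem:half}. Using Lemma~\ref{lem:V} for both factors in \eqref{eq:W} gives $\|Wh\|_\rho\le\frac{\kappa^2}n\|A^{-1}h\|_\rho$. Since $\|A^{-1}f^*\|_\rho\le\lambda^{r-1}\|u^*\|_\rho$, the norm of \eqref{eq:expand} is at most $(1+3a)\lambda^r\|u^*\|_\rho$. The conclusion of Corollary~\ref{cor:main}(ii) therefore holds whenever $n\lambda\ge1$, that is, for $m\le|D|^{(2r+\beta-1)/(2r+\beta)}$.
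\end{remark}

\section{Error analysis on a single data set}\label{sec:single}

To obtain logarithmic dependence on $\delta$ we use Pinelis's Bernstein inequality \cite{Pinelis}, in the form given in \cite[Lemma~2]{SZ}. Let $\zeta_1,\dots,\zeta_n$ be independent copies of a random element $\zeta$ of a separable Hilbert space, with $\|\zeta\|\le H$ almost surely. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:bernstein}
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\bE\zeta\Big\|
\le\frac{2H\log(2/\delta)}n+\sqrt{\frac{2\,\bE\|\zeta\|^2\log(2/\delta)}n}.
\end{equation}
The rest is one deterministic inequality, valid for all $r$. Define
\[
g=\bE[yK_x],\qquad f_\lambda=A^{-1}g,\qquad f^\sharp_\lambda=(I+P)f_\lambda,\qquad \Xi=\|A^{-1/2}\Delta\|.
\]

\begin{proposition}\label{prop:single}
For every sample $D$,
\[
\big\|A^{1/2}(f^\sharp_{D,\lambda}-f^\sharp_\lambda)\big\|_K
\le\Big(1+\frac{\Xi}{\sqrt\lambda}\Big)^2\Big(2\|A^{-1/2}(g_D-g)\|_K+3\,\Xi\,\|f_\lambda\|_K\Big).
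\]
\end{proposition}

\begin{proof}
Let $T=A^{1/2}A_D^{-1/2}$. From $A=A_D+\Delta$ we get $T^*T=I+T^*(A^{-1/2}\Delta)A_D^{-1/2}$. Thus $\|T\|^2\le1+\|T\|\,\Xi/\sqrt\lambda$, which forces $\|T\|\le1+\Xi/\sqrt\lambda$.

By \eqref{eq:bcrkn}, $A_Df_{D,\lambda}=g_D$ and $A_Df^\sharp_{D,\lambda}=g_D+\lambda f_{D,\lambda}$. Likewise $Af_\lambda=g$ and $Af^\sharp_\lambda=g+\lambda f_\lambda$. Put $\xi=g_D-g+\Delta f_\lambda$ and $\xi^\sharp=g_D-g+\Delta f^\sharp_\lambda$. Subtraction gives
\[
A_D(f_{D,\lambda}-f_\lambda)=\xi,\qquad A_D(f^\sharp_{D,\lambda}-f^\sharp_\lambda)=\xi^\sharp+P_D\xi .
\]
Hence $A^{1/2}(f^\sharp_{D,\lambda}-f^\sharp_\lambda)=TT^*A^{-1/2}\xi^\sharp+TP_DT^*A^{-1/2}\xi$. Take norms and use $\|f^\sharp_\lambda\|_K\le2\|f_\lambda\|_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Write $\B=\B_{|D|,\lambda}$, $b=\B/\sqrt\lambda$ and $\ell=\log(4/\delta)>1$. We have $\|A^{-1/2}K_x\|_K\le\kappa/\sqrt\lambda$ and $\bE\|A^{-1/2}K_x\|_K^2=\N(\lambda)$. Apply \eqref{eq:bernstein}, at level $\delta/2$, to the vector $yA^{-1/2}K_x$ and to the Hilbert--Schmidt operator $A^{-1/2}(K_x\otimes K_x)$. With probability at least $1-\delta$,
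\[
\|A^{-1/2}(g_D-g)\|_K\le\frac M\kappa\B\ell\qquad\text{and}\qquad\Xi\le\B\ell .
\]
On this event Proposition~\ref{prop:single} gives
\begin{equation}\label{eq:sample}
\|f^\sharp_{D,\lambda}-f^\sharp_\lambda\|_\rho\le\big\|A^{1/2}(f^\sharp_{D,\lambda}-f^\sharp_\lambda)\big\|_K
\le(1+b)^2\Big(\frac{2M}\kappa+3\|f_\lambda\|_K\Big)\B\ell^3 .
\end{equation}
Since $f_\lambda=A^{-1}L_K^{r+1/2}v^*$, the norm $\|f_\lambda\|_K$ is at most $\lambda^{r-1/2}\|u^*\|_\rho$ for $r\le\frac12$ and at most $\kappa^3\|u^*\|_\rho$ otherwise. In both cases $\B\|f_\lambda\|_K\le(b\lambda^r+\kappa^3\B)\|u^*\|_\rho$. Finally,
\[
\|f^\sharp_\lambda-f^*\|_\rho=\|\lambda^2(\lambda I+L)^{-2}L^ru^*\|_\rho\le\lambda^r\|u^*\|_\rho .
\]
Adding this to \eqref{eq:sample} proves the theorem.
\end{proof}

\begin{remark}
The two remaining error bounds of \cite{GSW} follow from the same estimate. For $r\ge\frac12$, combine \eqref{eq:sample} with $\|f\|_K\le\lambda^{-1/2}\|A^{1/2}f\|_K$ and $\|P^2f^*\|_K\le\lambda^{r-1/2}\|u^*\|_\rho$. This gives the bound of their Theorem~2.3,
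\[
\|f^\sharp_{D,\lambda}-f^*\|_K\le\big(2M+3\kappa^3\|u^*\|_\rho\big)(1+b)^2\big(\lambda^{-1/2}\B+\lambda^{r-1/2}\big)\ell^3 .
\]
Their semi-supervised estimator keeps $g_D$ and replaces $L_{K,D}$ by $L_{K,D'}$ for a larger sample of inputs $D'$. Proposition~\ref{prop:single} still applies, now with $\Xi\le\B_{|D'|,\lambda}\ell$. For $r<\frac12$ this gives the bound of their Theorem~2.4,
\[
\|f^\sharp_{D',\lambda}-f^*\|_\rho\le\Big(\frac{2M}\kappa+4\|u^*\|_\rho\Big)
\Big(\frac{\B_{|D'|,\lambda}}{\sqrt\lambda}+1\Big)^3(\B+\lambda^r)\ell^3 .
\]
\end{remark}

\appendix
\section{The block size in the bias term}\label{app}

Let $\frac32<r\le2$. We show that $\lambda^2\N(\lambda)/|D_j|$ in \eqref{eq:gsw} cannot be replaced by $\lambda^2\N(\lambda)/|D|$, whatever the power of the prefactor, if the constant is to depend only on $r$, $\kappa$ and bounds for $|y|$ and $\|u^*\|_\rho$, as it does in \cite{GSW}. Nothing above depends on this example.

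Take $\cX=\{0,1\}$ and $K(x,t)=1+xt$, so that $e_1=1$ and $e_2=x$ form an orthonormal basis of $\HK$. Let all blocks have size $n$, let $\lambda=\rho_\cX(\{1\})=1/n$, and let $y=f^*(x)$ with $f^*=L_K^2e_1$. Then $|y|\le4$, $\N(\lambda)\le2$, and \eqref{eq:source} holds with $\|u^*\|_\rho\le2$. If $Z$ inputs of $D_1$ equal $1$, then
\[
L_{K,D_1}=\begin{pmatrix}1&Z\lambda\\ Z\lambda&Z\lambda\end{pmatrix},\qquad
f^*=L_{K,D_1}e_1+\lambda(1-Z)e_2+\lambda^2(e_1+e_2).
\]
Consequently
\[
\lambda^{-1}P_{D_1}^2f^*=(I-P_{D_1})P_{D_1}e_1+(1-Z)P_{D_1}^2e_2+\lambda P_{D_1}^2(e_1+e_2),
\]
a vector of norm at most $Z+4$. For fixed $Z$, inversion of the $2\times2$ matrix shows that $P_{D_1}\to\operatorname{diag}\big(0,\frac1{1+Z}\big)$ as $n\to\infty$. Also $\Pr[Z=k]$ is at most $1/k!$ and tends to $e^{-1}/k!$. By dominated convergence,
\[
\lambda^{-1}\big(f^*-\bE f^\sharp_{D_1,\lambda}\big)\to c\,e_2,\qquad
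c=\frac1e\sum_{k\ge0}\frac{1-k}{k!\,(1+k)^2}>0 .
\]
The point $x=1$ has mass $\lambda$, so $\bE\|\overline f^\sharp_{D,\lambda}-f^*\|_\rho^2\ge(c^2+o(1))\lambda^3$ for every $m$. This is the order of the last term in \eqref{eq:main}. On the other hand $\B_{n,\lambda}/\sqrt\lambda\le8$, so for $m=n^3$ the bound with $|D|$ in the denominator would be $\mathcal O(\lambda^{2r})=o(\lambda^3)$.

\end{document}
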